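\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,noend,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{observation}{Observation}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\cost}{\mathsf{Cost}}
\newcommand{\regret}{\mathsf{Regret}}
\newcommand{\trial}{\mathtt{Trial}}
\newcommand{\Aloc}{\mathcal{A}_{\mathsf{Local}}}

\title{A Short Analysis of Local Search for Stochastic Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a stochastic combinatorial bandit problem, a learner picks one of many feasible solutions in each of $T$ periods and sees only its random cost.
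Benad\`e, Das and Lavastida showed how to carry the approximation factor $\gamma$ of an offline local search over to this setting, with $\gamma$-regret $O(\log^3 T)$.
We give a short proof of their theorem.
We observe that their algorithm is, play for play, ordinary local search on an integer score measured for one solution at a time.
The analysis then needs one union bound and one geometric sum.
It also gives the stronger bound $O(\log^2 T)$, for the same algorithm under the same assumptions.
\end{abstract}

\section{Introduction}

A bandit learner pays for every solution it tries.
When there are exponentially many solutions it cannot try them all, and it is natural to let an offline approximation algorithm direct the exploration.
Performance is then measured by $\gamma$-regret, the cost in excess of $\gamma$ times the optimum.
General reductions of this kind typically give $\gamma$-regret of order about $T^{2/3}$ over $T$ periods \cite{KKL,Niazadeh,Nie}.

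Benad\`e, Das and Lavastida \cite{BDL} obtained $O(\log^3 T)$ for cost minimization by local search.
Their assumption is that any solution costing more than $\gamma$ times the optimum has a neighbor that is cheaper by a factor $\beta<1$.
Offline, this assumption is very easy to use: the cost falls geometrically, so there are few moves, and the search can stop only at a $\gamma$-approximation.
The online analysis in \cite{BDL}, the only one we know of, is much longer.
It follows the algorithm through phases and sub-phases, using five lemmas, two corollaries, an induction on failure probabilities and two three-way case analyses.
This suggests a question:

\begin{quote}
\emph{Can the bandit guarantee be proved by the offline argument?}
\end{quote}

\subsection{Our Approach and Results}

We show that it can, and that doing so saves a factor of $\log T$.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
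Consider a problem with $(\beta,\gamma)$-improving moves, costs in $[0,C_{\max}]$ and neighborhoods of size at most $M$.
The algorithm of \cite{BDL} has $\gamma$-regret
\[
O\left(\frac{M C_{\max}\log T\,(\log T+\log M)}{\beta(1-\beta)^4}\right).
\]
\end{theorem}

The formal statement includes the main theorem of \cite{BDL}, with its dependence on every parameter.

The idea is to group the periods by the solution being played instead of by phase.
The algorithm appears to treat the current solution and its neighbors differently.
In fact, each solution it picks up takes the same sequence of increasingly strict tests, without interruption, until it fails one.
Being promoted from neighbor to current solution has no effect on this sequence.
We call the sequence a \emph{trial}, and the index of the failed test its \emph{score}.
The algorithm simply moves to the first neighbor with a higher score.

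With high probability, every score determines the expected cost up to a factor $\beta$, and the offline argument applies.
No invariant has to be carried from phase to phase, and the outcomes of a neighborhood search need not be classified.
The grouping also explains the improved bound.
The tests in a trial grow geometrically in length while the solution stays fixed, so their expected costs form a geometric series.
The analysis in \cite{BDL} charges each test its worst-case cost separately.

\subsection{Additional Related Work}

The model, the algorithm and its parameters are due to \cite{BDL}.
So are the Chernoff calculation for a single test and the logarithmic bound on the number of test levels (their Lemmas~3.2 and~3.11), both of which we reprove.
Our contribution is the decomposition into trials and the analysis that results from it.

\paragraph{Offline Algorithms with Noisy Evaluations:}
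Analyzing an algorithm deterministically on one event where all estimates are accurate is standard.
Nie et al.\ \cite{Nie} use this method to run offline algorithms on additively accurate estimates.
Hill climbing with sampled evaluations was studied by Greiner \cite{Greiner} and, using best-arm identification, by Nguyen et al.\ \cite{Nguyen}.

\paragraph{Estimation with Relative Error:}
A trial plays the role of the stopping rule of Dagum, Karp, Luby and Ross \cite{DKLR}, which estimates a mean $\mu$ to a given relative error from a number of samples proportional to $1/\mu$.
When each sample costs $\mu$ on average, the price of such an estimate does not depend on $\mu$.
This principle motivates our proof, although we use none of their results.
As noted in \cite{BDL}, the tests themselves resemble successive elimination \cite{EMM}.

\subsection{Roadmap}

Section~\ref{sec:prelim} fixes the model.
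Section~\ref{sec:main} gives the algorithm and the whole proof.
Section~\ref{sec:apps} updates the applications of \cite{BDL}, and Section~\ref{sec:disc} comments on the remaining logarithms.

\section{Preliminaries}\label{sec:prelim}

Let $\cX$ be a finite set of solutions, and let $Z_1,Z_2,\ldots$ be independent samples from an unknown distribution $\cD$.
In period $t$ the learner chooses $X_t\in\cX$ based on its earlier observations.
It then pays and observes $\cost(X_t,Z_t)\in[0,C_{\max}]$, where $C_{\max}>0$.
Write $\cost(x)=\E[\cost(x,Z_1)]$ and $\opt=\min_x\cost(x)$.
The horizon $T\ge2$ is known, and logarithms are natural.

\begin{definition}[$\gamma$-Regret]
For $\gamma\ge1$, the $\gamma$-regret of an algorithm $\mathcal A$ is
\begin{equation}\label{eq:regret}
\regret_\gamma(\mathcal A,\cD,T)
:=\sum_{t=1}^T\E[\cost(X_t,Z_t)]-\gamma T\,\opt
=\E\left[\sum_{t=1}^T\bigl(\cost(X_t)-\gamma\,\opt\bigr)\right].
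\end{equation}
\end{definition}

The second equality holds because $Z_t$ is independent of $X_t$.
Each solution $x$ has a neighborhood $\cN(x)\subseteq\cX$, listed in a fixed order, and $M\ge1$ bounds the size of every neighborhood.

\begin{definition}[$(\beta,\gamma)$-improving moves \cite{BDL}]\label{def:moves}
Let $\beta\in(0,1)$.
The problem admits $(\beta,\gamma)$-improving moves if $\cost(x)>\gamma\,\opt$ implies that $\cost(y)\le\beta\,\cost(x)$ for some $y\in\cN(x)$.
\end{definition}

We do not count $x$ as its own neighbor.
This has no effect on Definition~\ref{def:moves}, and it is implicit in \cite{BDL}, whose neighborhood search returns $x$ to signal that no neighbor was accepted.

The only outside result in the proof is the multiplicative Chernoff bound.

\begin{theorem}[{\cite[Chapter~1]{DP}}]\label{thm:chernoff}
Let $W$ be the average of $N$ independent random variables in $[0,1]$, let $\delta\in(0,1)$, and let $u>0$.
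If $\E[W]\le u$, then $\Pr[W>(1+\delta)u]\le e^{-\delta^2Nu/3}$.
If $\E[W]\ge u$, then $\Pr[W<(1-\delta)u]\le e^{-\delta^2Nu/3}$.
\end{theorem}

\section{Bandit Local Search as Local Search on Scores}\label{sec:main}

We first recall the algorithm $\Aloc$ \cite[Algorithms~2 and~3]{BDL}, rounding its sample sizes up to integers.
Its parameters are
\[
\alpha=\sqrt\beta,\quad
\delta=\frac{1-\alpha}{1+\alpha},\quad
K=\frac{3C_{\max}(4\log T+\log M)}{\delta^2\alpha^2},\quad
\theta_\ell=\alpha^{\ell-1}C_{\max},\quad
N_\ell=\left\lceil\frac K{\theta_\ell}\right\rceil .
\]
Since $K\ge C_{\max}/\alpha$, for all $\ell\ge1$ we have
\begin{equation}\label{eq:N}
\alpha^{-\ell}\le K/\theta_\ell\le N_\ell\le 2K/\theta_\ell .
\end{equation}
A \emph{test of $x$ at level $\ell$} plays $x$ for the next $N_\ell$ periods.
It \emph{fails} if the average observed cost exceeds
\begin{equation}\label{eq:threshold}
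\frac{2\alpha^2}{1+\alpha}\,\theta_\ell=(1+\delta)\beta\theta_\ell=(1-\delta)\alpha\theta_\ell,
\end{equation}
and otherwise it \emph{passes}.

Starting from an arbitrary solution, $\Aloc$ runs in phases $\ell=1,2,\ldots$ until time runs out.
Phase $\ell$ tests the current solution $x$ at level $\ell$, and ends if that test passes.
Otherwise the neighbors of $x$ are taken in turn, and each is tested at levels $1,\ldots,\ell$, stopping at its first failure.
The first neighbor to pass all $\ell$ tests becomes the current solution, which ends the phase.
If no neighbor does, the algorithm \emph{commits} to $x$ and plays it in all remaining periods.

Algorithm~\ref{alg:scores} describes the same process without phases.

\begin{algorithm}[ht]
\caption{Local Search on Scores (halted after period $T$)\label{alg:scores}}
\DontPrintSemicolon
\SetKwProg{proc}{Procedure}{:}{}
\proc{$\trial(x)$}{
  Test $x$ at levels $1,2,\ldots$ until a test fails\;
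  \Return the level of the failed test (the \emph{score})\;
}
\BlankLine
$x\gets$ the initial solution, \ $h\gets\trial(x)$\;
\For{$y\in\cN(x)$}{
  $h'\gets\trial(y)$\;
  \lIf{$h'>h$}{set $(x,h)\gets(y,h')$ and restart the loop on the new $\cN(x)$}
}
Commit to $x$\;
\end{algorithm}

\begin{observation}\label{obs:same}
For every realization of $Z_1,Z_2,\ldots$, Algorithm~\ref{alg:scores} and $\Aloc$ make the same plays.
\end{observation}
\begin{proof}
Both test the initial solution at levels $1,2,\ldots$ until it fails.
Once the current solution $x$ has failed at level $h$, both take its neighbors $y$ in turn and test them at levels $1,2,\ldots$.
If $y$ fails at a level at most $h$, both go on to the next neighbor, or commit if none is left.
Otherwise $\Aloc$ adopts $y$ and tests it at levels $h+1,h+2,\ldots$, one per phase, until it fails.
These tests are exactly the remainder of $\trial(y)$.
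If $y$ fails at level $h'$, both algorithms continue with $(y,h')$ in place of $(x,h)$.
\end{proof}

We can now state the result.
The bound \eqref{eq:old} is Theorem~3.1 of \cite{BDL}.

\begin{theorem}\label{thm:main}
Suppose the problem admits $(\beta,\gamma)$-improving moves under $\cD$, and let $L=\log T/\log\frac1\alpha$.
For every $T\ge2$,
\begin{equation}\label{eq:new}
\regret_\gamma(\Aloc,\cD,T)\le(1+ML)\,\frac{2K}{1-\alpha}+\frac{C_{\max}}{T^2}.
\end{equation}
In particular, for every $T\ge\max\{3,1/\alpha\}$,
\begin{equation}\label{eq:old}
\regret_\gamma(\Aloc,\cD,T)\le 9MKL^2
=O\left(\frac{MC_{\max}\log^2T}{\delta^2\alpha^2\log^2\frac1\alpha}\,(\log T+\log M)\right),
\end{equation}
where the implied constant is absolute.
\end{theorem}

\subsection{Analysis}

By Observation~\ref{obs:same} we may work with Algorithm~\ref{alg:scores}.
So that every test has an outcome, we imagine that a test interrupted by the horizon is completed, free of charge, on $Z_{T+1},Z_{T+2},\ldots$.

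\subsubsection{Handling the Bad Event}

\begin{lemma}\label{lem:good}
With probability at least $1-T^{-3}$, every test begun by period $T$ satisfies the following, where $x$ is its solution and $\ell$ its level:
\begin{enumerate}
\item[(a)] $\cost(x)\le\theta_\ell$;
\item[(b)] if the test fails, then $\cost(x)>\beta\theta_\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Call a test \emph{misleading} if it fails although $\cost(x)\le\beta\theta_\ell$, or passes although $\cost(x)>\alpha\theta_\ell$.
By \eqref{eq:threshold}, its average is above $(1+\delta)\beta\theta_\ell$ in the first case, and below $(1-\delta)\cost(x)$ in the second.

Fix $t\le T$ and condition on $Z_1,\ldots,Z_{t-1}$.
This determines whether a test begins in period $t$ and, if so, its $x$ and $\ell$.
The samples it uses are still independent draws from $\cD$.
Divide costs by $C_{\max}$ and apply Theorem~\ref{thm:chernoff}, with $u=\beta\theta_\ell/C_{\max}$ in the first case and the larger value $u=\cost(x)/C_{\max}$ in the second.
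The test is misleading with probability at most
\[
\exp\left(-\frac{\delta^2N_\ell\,\beta\theta_\ell}{3C_{\max}}\right)
\le\exp\left(-\frac{\delta^2\alpha^2K}{3C_{\max}}\right)
=\frac1{MT^4}.
\]
By a union bound over $t$, with probability at least $1-T^{-3}$ no test begun by period $T$ is misleading.

This gives (b) at once.
Part (a) is trivial for $\ell=1$, since $\theta_1=C_{\max}$.
For $\ell>1$, the solution $x$ has just passed level $\ell-1$ of the same trial, so $\cost(x)\le\alpha\theta_{\ell-1}=\theta_\ell$.
\end{proof}

\subsubsection{Final Regret Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We bound the sum inside the last expectation in \eqref{eq:regret} on the event of Lemma~\ref{lem:good}.
Every period either belongs to a trial or comes after the commitment.

\medskip\noindent\textbf{Number of Trials:}
A score $h$ returned by period $T$ satisfies $\alpha^{-h}\le N_h\le T$ by \eqref{eq:N}, so $1\le h\le L$.
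The current score is an integer that increases with every move.
Hence at most $L$ neighborhoods are scanned, and at most $1+ML$ trials begin.

\medskip\noindent\textbf{Regret from One Trial:}
Let $\ell$ be the last level that a trial of $x$ begins by period $T$.
By (a), \eqref{eq:N} and $\opt\ge0$, the trial contributes at most
\[
\cost(x)\sum_{j=1}^{\ell}N_j
\le\theta_\ell\sum_{j=1}^{\ell}\frac{2K}{\theta_j}
=2K\sum_{j=1}^{\ell}\alpha^{\ell-j}
\le\frac{2K}{1-\alpha}.
\]

\noindent\textbf{Regret after Committing:}
Suppose the algorithm commits to $x$, which has score $h$.
In the last scan, every $y\in\cN(x)$ failed a test at some level $h'\le h$.
Using (b) for $y$ and (a) for $x$,
\[
\cost(y)>\beta\theta_{h'}\ge\beta\theta_h\ge\beta\,\cost(x).
\]
Definition~\ref{def:moves} then forces $\cost(x)\le\gamma\,\opt$, so the remaining periods contribute at most $0$.

\medskip\noindent\textbf{Combining the Bounds:}
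On the event of Lemma~\ref{lem:good} the sum is at most $(1+ML)\cdot2K/(1-\alpha)$.
The complement has probability at most $T^{-3}$, and there the sum is at most $TC_{\max}$.
This proves \eqref{eq:new}.

Now let $T\ge\max\{3,1/\alpha\}$, so that $L\ge\max\{1,\,1/\log\frac1\alpha\}$.
Since $\log z\le z-1$,
\[
\frac1{1-\alpha}=1+\frac1{\alpha^{-1}-1}\le1+\frac1{\log\frac1\alpha}\le2L .
\]
The right side of \eqref{eq:new} is therefore at most $2ML\cdot2K\cdot2L+K\le9MKL^2$, which proves \eqref{eq:old}.
\end{proof}

\section{Applications of the Improved Bound}\label{sec:apps}

Each of $1-\alpha$, $\delta$ and $\log\frac1\alpha$ is at least $(1-\beta)/4$.
Substituting into \eqref{eq:new} gives the bound stated in the introduction.

The table evaluates this bound for the three problems of \cite[Section~4]{BDL}, using the values of $\beta$ and $\gamma$ and the bounds on $M$ and $C_{\max}$ established there.
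The problems are scheduling $n$ jobs to minimize total completion time, finding a cheapest base of a rank-$r$ matroid on $n$ elements, and uncertain $k$-median with $n$ points and $m$ candidate centers.
We take $n\ge2$, $\epsilon\in(0,1)$ and $T\ge M$.
In each case the factor $\log^3T$ of \cite{BDL} becomes $\log^2T$ and the other factors are unchanged.

\begin{center}
\begin{tabular}{lccccc}
\toprule
Problem & $\gamma$ & $1-\beta$ & $M$ & $C_{\max}$ & $\gamma$-regret\\
\midrule
Scheduling & $1+\epsilon$ & $\epsilon/n^2$ & $n^2$ & $n^2$ & $O(n^{12}\log^2T/\epsilon^4)$\\
Matroid base & $1+\epsilon$ & $\epsilon/(2r)$ & $nr$ & $r$ & $O(nr^6\log^2T/\epsilon^4)$\\
$k$-median & $5n/(n-1)$ & $1/n^2$ & $m^2$ & $n$ & $O(n^9m^2\log^2T)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

The two logarithms in \eqref{eq:new} have separate origins.
The one in $L$ counts moves, as it would offline for a search that reduces the cost by a factor of $T$.
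The one in $K$ makes all the tests reliable at once.
A wrong move only delays the search, while a wrong commitment lasts until the horizon, so a different algorithm might use cheaper tests for its intermediate moves.
We leave open whether this can give $O(\log T)$ $\gamma$-regret uniformly over instances.

\end{document}
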